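# PROPORTIONAL CLUSTERING: APPROXIMATION IN FIXED DIMENSION AND HARDNESS ON THE LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study clustering subject to metric proportional justified representation (mPJR) and its strengthening mPJR+. A minimum-cost mPJR selection is known to be computable on the real line, while in four dimensions even checking mPJR is coNP-complete. We give a randomized polynomial-time approximation scheme for both conditions in every metric of fixed doubling dimension. It opens at most $(1+\varepsilon)k$ centers and gives every group its full entitlement within $1+\varepsilon$ times the prescribed distance. Its k-median, k-means, or k-center cost is within $1+\varepsilon$ of the best exactly proportional selection of $k$ centers. The proof rests on a variance bound that compares two proportional selections at all scales simultaneously. We also settle the complexity of optimization under mPJR+ on the line: with $k$ centers and exact proportionality, it is NP-hard to approximate within $2^n$ for $n$ agents. Finally, unless P = NP, the scheme cannot dispense with the extra centers, the distance dilation, or the bound on the doubling dimension.

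## 1 INTRODUCTION

How well can a set of centers serve a population if it must also represent that population proportionally? Clustering objectives reward having one center near each point. Proportionality asks for several centers near each large group. Under mPJR (Aziz et al., 2024; Kellerhals & Peters, 2024), a group holding an $\ell/k$ share of the population, with $\ell$ common candidates within distance $r$, must reach $\ell$ selected centers within that distance. Under mPJR+ (He et al., 2026), one common unselected candidate is enough to support the claim.

Proportional selections always exist, but they can be arbitrarily more expensive than the unconstrained optimum. The natural benchmark is therefore the cheapest proportional selection. Anonymous (2026) computes it for mPJR on the line, where every requirement is a lower bound on an interval. That paper also proves that mPJR verification is coNP-complete in $\mathbb R^4$, and it leaves optimization under mPJR+ open even on the line.

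A small example shows why the usual geometric methods do not apply directly. Suppose we divide the plane in two, and a group entitled to ten centers straddles the boundary. The two sides could supply five centers each, or one side could supply all ten. A dynamic program has to coordinate this choice for groups of every size along the boundary. Giving each such group ten additional centers is too expensive, since boundaries occur at all scales. This leads to our question:

*Can proportional clustering be optimized to arbitrary accuracy beyond the line, and what must be relaxed to do so?*

### 1.1 Our Results

**An approximation scheme in every fixed dimension.** For either condition and any fixed doubling dimension, we come within $1+\varepsilon$ of the proportional optimum, using $\varepsilon k$ extra centers and dilation $1+\varepsilon$ (Theorem 3.1). Eligibility is unchanged, and no group loses a representative. The theorem allows weights and a different nonnegative, nondecreasing loss for each agent, with the same dilation applied inside the loss.

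The main idea concerns requirements that cross a boundary. We divide each of them among small cells in the proportions used by an arbitrary proportional selection. The unknown optimum can disagree with this division only where its density relative to that selection varies. We show that the expected total variation, over all locations and all scales, is $O(k)$. Random boundaries meet only a small part of it.

**Hardness on the line.** Optimization under exact mPJR+ with $k$ centers is NP-hard on the line, even within a factor $2^n$ (Theorem 4.1). Minimizing the number of replaced centers is NP-hard too. This answers the question of Anonymous (2026). Thus mPJR+ is the easier condition to verify in general metrics, but the harder one to optimize on the line.

**Both relaxations are needed.** In metrics of a sufficiently large constant doubling dimension, neither a small fraction of extra centers nor a small dilation suffices alone. In arbitrary metrics, they do not suffice together (Theorem 5.1).

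Table 1: Results for k-median, k-means, and k-center. The benchmark is the best exactly proportional selection of $k$ centers. The constants $D_0$ and $\varepsilon_0>0$ are absolute.

| Domain and condition | Centers | Dilation | Cost |
|---|---|---|---|
| Fixed doubling dimension; either condition | $(1+\varepsilon)k$ | $1+\varepsilon$ | Factor $1+\varepsilon$ in randomized polynomial time |
| Line; mPJR+ | $k$ | $1$ | NP-hard within $2^n$ |
| Doubling dimension $D_0$; either condition | $k$ | Below $2$ | NP-hard within $2^n$ |
| Doubling dimension $D_0$; either condition | $(1+\varepsilon_0)k$ | $1$ | NP-hard within $2^n$ |
| Any metric; either condition | $(1+\varepsilon_0)k$ | Below $2$ | NP-hard within $2^n$ |

### 1.2 Related Work

The closest work is Anonymous (2026), discussed above. Aziz et al. (2024) construct proportional selections with the Spatial Expanding Approval Rule (SEAR), which does not consider the loss. Jerrett & Anshelevich (2025) combine proportionality with guarantees for the sum of distances to all centers. Chen et al. (2019) optimize under a different fairness condition, based on deviations to a single center. We are not aware of an earlier approximation scheme for nearest-center loss under mPJR or mPJR+.

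Individually fair clustering requires one center within a prescribed radius of each agent. It admits bicriteria approximations (Vakilian & Yalçıner, 2022), including cost $1+\varepsilon$ with radius factor $2+\varepsilon$ in doubling metrics; see the discussion in Dabas et al. (2026). Our requirements ask for up to $k$ centers, at all radii at once.

We use a randomized hierarchical decomposition in the tradition of Arora (1998) and Talwar (2004). Cohen-Addad et al. (2021) use such decompositions for unconstrained clustering in doubling metrics. Our treatment of the loss adapts their idea of moving badly cut agents and opening badly cut reference centers. It also uses the filtering of Lin & Vitter (1992) and the threshold formulation of Cornuéjols et al. (1980). The new step is the treatment of proportionality in Section 3.2. The variance identity used there is the standard orthogonality of martingale increments.

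## 2 PRELIMINARIES

We use the model of Anonymous (2026). A metric $d$ is given on a multiset $N$ of $n$ agents and a set $M$ of $m\ge k$ candidates. Agents have weights $w_i>0$, and the *quota* is $q=w(N)/k$. A *selection* is a $k$-element subset of $M$. We write $B(u,r)$ for a closed ball, $A_r(S)=M\cap\bigcup_{i\in S}B(i,r)$ for the candidates *reached* by a group $S$, and $X(U)=|X\cap U|$.

**Definition 2.1.** Let $X\subseteq M$ and $\gamma\ge1$. For a radius $r\ge0$, an integer $\ell\ge1$, and a group $S$ with $w(S)\ge\ell q$, consider the inequality
$$X(A_{\gamma r}(S))\ge\ell.$$
The set $X$ satisfies *$\gamma$-mPJR* if this holds whenever $\ell$ candidates lie within distance $r$ of all members of $S$. It satisfies *$\gamma$-mPJR+* if this holds whenever some candidate outside $X$ does. We omit $\gamma$ when it equals 1.

The quota remains $w(N)/k$ when $|X|>k$. Both conditions are preserved by adding centers, and mPJR+ implies mPJR. SEAR computes an mPJR+ selection in polynomial time (He et al., 2026; for weights, Anonymous, 2026, Lemma C.1). We fix one such selection and call it $Y$.

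Agent $i$ has a nondecreasing loss $\phi_i:[0,\infty)\to[0,\infty)$ that can be evaluated in polynomial time. Put
$$F_\gamma(X)=\sum_i w_i\,\phi_i\big(d(i,X)/\gamma\big).$$
For $\Pi\in\{\text{mPJR},\text{mPJR+}\}$, let $X^*$ minimize $F_1$ among selections satisfying $\Pi$, and let $\mathrm{OPT}=F_1(X^*)$.

Let $V$ be the set of agent and candidate locations. Its *doubling dimension* is at most $D$ if every ball is covered by $2^D$ balls of half the radius. We take $D$ to be an integer. Subsets of a fixed-dimensional Euclidean space have bounded doubling dimension. Repeated halving gives the *packing bound*: for $\Lambda\ge1$, a set of diameter at most $\Lambda s$ with pairwise distances at least $s$ has at most $(4\Lambda)^D$ points.

## 3 NEAR-OPTIMAL PROPORTIONAL CLUSTERING IN FIXED DIMENSION

**Theorem 3.1.** *Fix $0<\varepsilon<1$, $D$, and $\Pi\in\{\text{mPJR},\text{mPJR+}\}$. On weighted instances of doubling dimension at most $D$, a randomized polynomial-time algorithm returns a set $X\subseteq M$ of at most $(1+\varepsilon)k$ centers that satisfies $(1+\varepsilon)$-$\Pi$. With probability at least $1/2$,*
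$$F_{1+\varepsilon}(X)\le(1+\varepsilon)\,\mathrm{OPT}.$$

Repeating the algorithm and keeping the best output amplifies the probability. For $\phi_i(t)=t^p$, the ordinary cost is at most $(1+\varepsilon)^{p+1}\mathrm{OPT}$, which covers k-median and k-means after rescaling $\varepsilon$. For k-center, try $\phi_i(t)=\mathbf 1[t>R]$ for each agent–candidate distance $R$. At the optimal radius $\mathrm{OPT}=0$, so every agent is served within $(1+\varepsilon)R$.

### 3.1 From groups and radii to cell requirements

Put $\delta=\varepsilon/10$, and scale so that distinct locations are at distance at least 1. Let $\kappa=14\cdot20^D$, $\Delta_0=0$, and $\Delta_j=6\kappa^j$ for $j\ge1$. For $r\ge0$, let $j(r)$ be the largest $j$ with $\Delta_j\le\delta r$. Thus $r<\Delta_{j(r)+1}/\delta$.

A *hierarchy* is a sequence of successively coarser partitions of $V$ into *cells*, starting with singletons at level 0. We choose a large constant $h=h(\delta,D)$ at the end of the proof, and put $J=j(\operatorname{diam}V)+h$. This number is polynomial in the input length. A set is *cut at level $j$* if it is not contained in one cell of level $j+h$. If a set is not cut at level $j$, then none of its subsets is cut at that level or a higher one.

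**Lemma 3.2.** *There is a constant $h_0=h_0(\delta,D)$ such that, for $h>h_0$, one can sample in polynomial time a hierarchy with levels $0,\dots,J$ and the following properties.*

1. *Level $J$ has one cell, and level-$j$ cells have diameter at most $\Delta_j$.*
2. *A set of diameter at most $\Lambda\kappa^j$ meets at most $(4\Lambda+24)^D$ level-$j$ cells.*
3. *Condition on levels $0,\dots,j$, where $j\le J-h$. Any given set of diameter at most $\delta^{-5}\Delta_{j+1}$ is then cut at level $j$ with probability at most $\eta:=2^{h_0-h}$.*

Appendix A.1 gives the construction. It proceeds from small cells to large ones, which is what permits the conditioning in property 3.

For a cell $K$ of level $j\le J-h$, its *window* $\mathcal W(K)$ consists of the level-$j$ cells within distance $3\Delta_{j+1}/\delta$ of $K$. By property 2, each window has at most $\omega=\omega(\delta,D)$ cells. By symmetry, each cell belongs to at most $\omega$ windows. Note that $\omega$ does not depend on $h$.

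For each agent–candidate distance $r$, put $j=j(r)$ and $r'=(1+2\delta)r$. Take a level-$j$ cell $K$ containing a candidate, and a group $S$ consisting of all agents in some collection of level-$j$ cells. Suppose that $w(S)\ge q$ and that every member of $S$ is within $r'$ of every candidate in $K$. We then create a *requirement* $(K,A,\ell)$ as follows.

- The set $A$ is the union of the level-$j$ cells that meet $A_{r'}(S)$.
- For mPJR+, $\ell=\lfloor w(S)/q\rfloor$.
- For mPJR, $\ell$ is the minimum of $\lfloor w(S)/q\rfloor$ and the number of candidates within $r'$ of all members of $S$.

A set $X$ *meets* the requirement if $X(A)\ge\ell$, or if $\Pi=\text{mPJR+}$ and $K\cap M\subseteq X$.

We have $K\subseteq A$. Since $2r'\le3r$, all cells of $S$ and $A$ lie in $\mathcal W(K)$. Hence there are at most $2^\omega$ choices of $S$ for each $r$ and $K$, and the requirements can be listed in polynomial time.

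**Lemma 3.3.** *A set satisfying $\Pi$ meets every requirement. A set meeting every requirement satisfies $(1+4\delta)$-$\Pi$.*

*Proof.* The first statement is Definition 2.1 applied to $S$ at radius $r'$.

For the second, let $(S_0,r,\ell_0)$ satisfy the hypothesis of that definition. Let $c$ be a common candidate, chosen outside $X$ in the case of mPJR+. We may decrease $r$ to an agent–candidate distance without changing the hypothesis. Let $K$ be the level-$j(r)$ cell of $c$, and let $S$ contain all agents in the level-$j(r)$ cells of $S_0$.

These cells have diameter at most $\delta r$, so $K$ and $S$ generate a requirement with $\ell\ge\ell_0$. For mPJR+, $K$ contains the unselected candidate $c$. Under either condition, therefore, $X(A)\ge\ell_0$. Every point of $A$ is within $\delta r+r'+\delta r=(1+4\delta)r$ of $S_0$. □

### 3.2 Requirements that cross a boundary

Call a function of $X$ *local* if, for some $j$, it depends only on the counts $X(C)$ of the level-$j$ cells inside one cell of level $j+h$. Such functions can be handled by dynamic programming.

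A cell $K$ and its requirements are *bad* if the union of its window is cut at the level of $K$. Otherwise they are *good*. Good requirements are local. We replace each bad requirement $(K,A,\ell)$ by *tests* on single cells, using the reference selection $Y$. Put $\theta=\delta/\omega$.

- **(i)** If $Y(A)\ge\ell$, put $\alpha=\ell/Y(A)$. Test $X(C)\ge(\alpha-\theta)Y(C)$ for each cell $C$ of $A$.
- **(ii)** If $Y(A)<\ell$, then $\Pi=\text{mPJR+}$ and $K\cap M\subseteq Y$, by Lemma 3.3. Test $X(C)\ge(1-\theta)Y(C)$ for $C=K$.

Each test belongs to a pair $(K,C)$. The *patch* of this pair is $Y\cap C$, except that for mPJR+ we use $K\cap M$ if it is smaller. Adding the patch either passes all tests of the pair or meets all requirements at $K$. Let $P(X)$ be the sum of the patch sizes over pairs with at least one failed test. It is a sum of local functions, and it cannot increase when centers are added.

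The tests leave some slack. Appendix A.2 shows that the slack at all scales can be recovered together.

**Lemma 3.4.** *If $X$ meets all good requirements, then in polynomial time one can add at most $P(X)+2\delta k$ centers so that all requirements are met.*

The next lemma is the core of the scheme. Although the tests were derived from $Y$, which may be far from optimal, they are inexpensive for $X^*$. The bound does not depend on the number of scales.

**Lemma 3.5.** $\ \mathbb E\,P(X^*)\le512\,\omega^2\theta^{-2}\,h\eta\,k.$

*Proof.* Put $\mu(U)=X^*(U)+Y(U)$ and $f(U)=X^*(U)/\mu(U)$, with $f(U)=0$ if $\mu(U)=0$. Define
$$\operatorname{Var}(K)=\min_{z\in\mathbb R}\sum_{C\in\mathcal W(K)}\mu(C)\big(f(C)-z\big)^2.$$

*A failed test forces variance.* Let $U$ and $U'$ be unions of cells of $\mathcal W(K)$ with positive $\mu$. They need not be disjoint. For the minimizing $z$, convexity gives $\mu(U)(f(U)-z)^2\le\operatorname{Var}(K)$, and likewise for $U'$. Hence
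$$\min\{\mu(U),\mu(U')\}\,\big(f(U)-f(U')\big)^2\le4\operatorname{Var}(K).$$
Write $g(U)=X^*(U)/Y(U)\in[0,\infty]$, so that $f=g/(1+g)$. This is an increasing function of $g$, with derivative at least $1/4$ on $[0,1]$. Consequently, if $g(U)\le t-\theta/2$ and $g(U')\ge t$ for some $t\le1$, then
$$\min\{\mu(U),\mu(U')\}\le256\,\theta^{-2}\operatorname{Var}(K).\tag{3.1}$$

Suppose $X^*$ fails a test of $(K,A,\ell)$ at $C$. There are three cases.

- The test has type (i) and $g(A)\ge\alpha-\theta/2$. Since $g(C)<\alpha-\theta$, (3.1) applies to $U=C$ and $U'=A$. Its left side is $\mu(C)\ge Y(C)$.
- The test has type (i) and $g(A)<\alpha-\theta/2$. Then $X^*(A)<\ell$, so $\Pi=\text{mPJR+}$ and $K\cap M\subseteq X^*$. Thus $g(K)\ge1$, and (3.1) applies to $U=A$ and $U'=K$. Its left side is $\mu(K)\ge|K\cap M|$.
- The test has type (ii). Then $g(K)<1-\theta$, so $K$ contains a candidate outside $X^*$. This forces $X^*(A)\ge\ell>Y(A)$, and (3.1) applies to $U=K$ and $U'=A$. Its left side is $\mu(K)\ge Y(K)$.

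In every case, the patch has size at most $256\,\theta^{-2}\operatorname{Var}(K)$. There are at most $\omega$ pairs for each $K$, so
$$P(X^*)\le256\,\omega\theta^{-2}\sum_{K\text{ bad}}\operatorname{Var}(K).\tag{3.2}$$

*The variance of good cells telescopes.* Let $\Phi_j=\sum_C\mu(C)f(C)^2$, where the sum is over level $j$. Since $\mu(C)f(C)^2\le X^*(C)$, we have $0\le\Phi_j\le k$. Write $C^\uparrow$ for the level-$(j+h)$ cell containing $C$. The value $f(C^\uparrow)$ is the $\mu$-weighted mean of $f$ over its level-$j$ cells. Therefore
$$\sum_C\mu(C)\big(f(C)-f(C^\uparrow)\big)^2=\Phi_j-\Phi_{j+h}.$$
If $K$ is good, all cells of its window have the same ancestor $K^\uparrow$, and we may take $z=f(K^\uparrow)$. Each cell lies in at most $\omega$ windows. Thus, for every outcome of the hierarchy,
$$\sum_{K\text{ good}}\operatorname{Var}(K)\le\omega\sum_{j=0}^{J-h}(\Phi_j-\Phi_{j+h})\le\omega hk.$$

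*Bad cells receive a small share.* Condition on levels $0,\dots,j$. This fixes the level-$j$ windows and their variances. The union of a window has diameter at most $6\Delta_{j+1}/\delta+3\Delta_j\le\delta^{-5}\Delta_{j+1}$. So each level-$j$ cell is bad with probability at most $\eta$, and good with probability at least $1/2$. Summing over cells and levels gives
$$\mathbb E\sum_{K\text{ bad}}\operatorname{Var}(K)\le2\eta\;\mathbb E\sum_{K\text{ good}}\operatorname{Var}(K)\le2\eta\,\omega hk.$$
Together with (3.2), this proves the lemma. □

### 3.3 Minimizing the clustering objective

The loss also has a local substitute, constructed in Appendix A.3.

**Lemma 3.6.** *Given the hierarchy, one can compute in polynomial time a sum $\widehat F$ of local functions such that $F_{1+\varepsilon}(X)\le\widehat F(X)$ for all nonempty $X\subseteq M$. Moreover, there is a set $X^+\supseteq X^*$ of candidates, depending on the hierarchy, with*
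$$\mathbb E\,|X^+\setminus X^*|\le2(8/\delta)^D\eta k,\qquad\mathbb E\,\max\{\widehat F(X^+)-\mathrm{OPT},\,0\}\le4\eta\,\mathrm{OPT}.$$

*Proof of Theorem 3.1.* Sample the hierarchy. Minimize $\widehat F(X)$ over nonempty $X\subseteq M$ subject to
$$|X|\le(1+\delta)k,\qquad P(X)\le\delta k,\qquad X\text{ meets all good requirements}.\tag{3.3}$$

This problem can be solved exactly. Attach each local constraint or term to the level-$(j+h)$ cell on which it depends. A *state* of a level-$t$ cell $Q$ records the counts of its descendants at level $\max\{t-h,0\}$. It also records the total of the terms of $P$ attached to $Q$ or its descendants. By Lemma 3.2, a state consists of a constant number of integers in $[0,2k]$, and $Q$ has a constant number of children.

The states of the children determine the state of $Q$ and all constraints and terms attached to $Q$. Proceeding upward, enumerate the combinations of child states and discard those that violate a constraint. For each resulting state, keep the least accumulated loss. This takes polynomial time.

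If (3.3) is infeasible, return $Y$. Otherwise, apply Lemma 3.4 to the optimal solution. The output has at most $(1+4\delta)k$ centers and satisfies $(1+4\delta)$-$\Pi$ by Lemma 3.3.

Since $h\eta\to0$ as $h\to\infty$, we can fix $h$ so that the three expectations in Lemmas 3.5 and 3.6 are at most $\delta k/6$, $\delta k/6$, and $\delta\,\mathrm{OPT}/6$. We also have $P(X^+)\le P(X^*)$. By Markov's inequality, with probability at least $1/2$ the set $X^+$ is feasible for (3.3) and $\widehat F(X^+)\le(1+\delta)\mathrm{OPT}$. Adding centers cannot increase $F_{1+\varepsilon}$, so the output then has the claimed loss. □

## 4 OPTIMIZATION UNDER mPJR+ IS HARD ON THE LINE

On the line, mPJR can be optimized with no relaxation (Anonymous, 2026, Theorem 4.2 and Corollary 4.3). Neither of those results extends to mPJR+ unless P = NP.

**Theorem 4.1.** *For unit-weight instances on the line with integer coordinates, it is NP-hard to approximate the minimum k-median, k-means, or k-center cost of an mPJR+ selection within a factor $2^n$. Finding an mPJR+ selection with the fewest replacements of a given selection is also NP-hard.*

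The requirements of mPJR+ depend on which candidates are left out. In our reduction, each clause has three candidates, of which two are selected. The third names a literal. It activates a requirement whose interval ends between the two candidates of the corresponding variable, and so forces the literal to be true. The main work is to make every other group satisfied at every radius. Appendix B gives the construction.

## 5 NEITHER RELAXATION CAN BE REMOVED

**Theorem 5.1.** *There are constants $D_0$ and $\varepsilon_0>0$ with the following property. Fix $\Pi\in\{\text{mPJR},\text{mPJR+}\}$, a dilation $1\le\gamma<2$, and the k-median, k-means, or k-center objective. Unless P = NP, no polynomial-time algorithm finds a set of cost at most $2^n$ times the proportional optimum in any of the following settings, even with unit weights:*

- *(a) doubling dimension at most $D_0$, at most $k$ centers, and $\gamma$-$\Pi$;*
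- *(b) doubling dimension at most $D_0$, at most $(1+\varepsilon_0)k$ centers, and exact $\Pi$;*
- *(c) arbitrary metrics, at most $(1+\varepsilon_0)k$ centers, and $\gamma$-$\Pi$.*

In each reduction, low cost forces a center near every agent. The remaining choices encode a vertex cover or a three-dimensional matching. The metrics are not required to be Euclidean. Appendix C gives the proof.

## 6 CONCLUSION

In fixed doubling dimension, arbitrarily small allowances in the number of centers and in distance make proportional clustering approximable to any accuracy. For this class of metrics, both allowances are necessary. Without them, mPJR+ is hard already on the line.

The exponent in our running time depends on $\varepsilon$ and $D$, so the scheme is a complexity result rather than a practical method. It remains open whether the exponent can be made absolute, and whether one of the two allowances suffices for mPJR+ on the line.

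## A DETAILS OF THE APPROXIMATION SCHEME

### A.1 Proof of Lemma 3.2

Let $T_j$ be a maximal subset of $V$ with pairwise distances at least $\kappa^j$, listed in a fixed order. Each level-$j$ cell receives a distinct *label* in $T_j$. At level 0, each point labels itself.

For $j\ge1$, independently choose $\rho_j$ uniformly among the $\kappa$ multiples of $\kappa^{j-1}$ in $(\kappa^j,2\kappa^j]$. Assign each level-$(j-1)$ cell to the first point of $T_j$ within $\rho_j$ of its label. Such a point exists by maximality. Merge the cells assigned to the same point, and use that point as the new label.

Every point is within $2(\kappa+\dots+\kappa^j)\le3\kappa^j$ of its level-$j$ label. This gives the diameter bound. Applying the packing bound to the labels gives property 2. Choose $h_0$ with $\kappa^{h_0}\ge6\kappa\delta^{-5}$. Then $\operatorname{diam}V<\kappa^J$, so $T_J$ has one point.

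Suppose $\operatorname{diam}U\le\kappa^{t-1}$, and condition on all levels below $t$. The labels of the level-$(t-1)$ cells meeting $U$ have diameter at most $7\kappa^{t-1}$. They are all assigned to the same point unless some ball $B(u,\rho_t)$, with $u\in T_t$, contains some but not all of them.

The points $u$ for which this is possible form a set of diameter at most $5\kappa^t$, so there are at most $20^D$ of them. For each, at most seven values of $\rho_t$ split the labels. Hence $U$ lies in one level-$t$ cell with conditional probability at least $1-7\cdot20^D/\kappa=1/2$.

A set as in property 3 has diameter at most $\kappa^{j+h_0}$. The preceding bound therefore applies to each of the $h-h_0$ levels $t=j+h_0+1,\dots,j+h$. The set is cut only if all these attempts fail. □

### A.2 Proof of Lemma 3.4

Add the patches of all pairs with a failed test, obtaining $X'$. For every bad requirement, $X'$ either meets it or passes all its tests. We next construct $X''\supseteq X'$ such that, for every cell $C$,
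$$X''(C)\ge\min\{Y(C),\ X'(C)+\lfloor2\delta Y(C)\rfloor\}.\tag{A.1}$$

Process the cells by increasing level. While (A.1) fails at $C$, add an unused point of $Y\cap C$. One exists because the current count is below $Y(C)$.

Just after $C$ is processed, at most $2\delta Y(C)$ points have been added inside it. Indeed, if a point was added at $C$, then (A.1) holds with equality, which gives the bound. Otherwise the bound follows by summing over the children. At the root, we obtain $|X''\setminus X'|\le2\delta k$.

Since counts are integers, (A.1) implies
$$X'(C)\ge(1-2\delta)Y(C)\quad\Longrightarrow\quad X''(C)\ge Y(C).\tag{A.2}$$

Consider a bad requirement whose tests $X'$ passes. For type (ii), (A.2) gives $X''(K)\ge Y(K)=|K\cap M|$, so the requirement is met. For type (i), there are three cases.

- If $\alpha\ge1-\delta$, then (A.2) applies to every cell of $A$. Thus $X''(A)\ge Y(A)\ge\ell$.
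- If $Y(A)<1/\theta$, summing the tests gives $X'(A)\ge\ell-\theta Y(A)>\ell-1$.
- Otherwise, (A.1) gives $X''(C)\ge(\alpha+\delta)Y(C)-1$ for each of the at most $\omega$ cells of $A$. Hence $X''(A)\ge\ell+\delta/\theta-\omega=\ell$. □

### A.3 Proof of Lemma 3.6

**A reference set for the loss.** Independently of the hierarchy, we compute $Z\subseteq M$ with
$$|Z|\le2(8/\delta)^Dk,\qquad F_{1+\delta}(Z)\le2\,\mathrm{OPT}.\tag{A.3}$$
Minimize $\sum_{i,c}w_i\phi_i(d(i,c))y_{ic}$ subject to $0\le y_{ic}\le x_c$, $\sum_cy_{ic}=1$, and $\sum_cx_c\le k$. The value is at most $\mathrm{OPT}$. Let $r_i$ be the least radius containing at least half of the assignment of agent $i$. At least half of that assignment is at distance $r_i$ or more, so $\sum_iw_i\phi_i(r_i)\le2\,\mathrm{OPT}$.

Scan the sets $M\cap B(i,r_i)$ by increasing radius, and keep each one that is disjoint from those already kept. Each has $x$-mass at least $1/2$, so at most $2k$ are kept. From each kept set, put into $Z$ a maximal subset with pairwise distances greater than $\delta r_i$. The set of any agent $i$ shares a candidate with a kept set of no larger radius. Hence $d(i,Z)\le(1+\delta)r_i$, and the packing bound completes (A.3).

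**The local objective.** Let $\mathcal R$ be the set of distances in $V$, including 0. A point $u$ *sees* $X$ at $r\in\mathcal R$ if some level-$j(r)$ cell $C$ with $X(C)>0$ and $d(u,C)\le r$ lies in the level-$(j(r)+h)$ cell of $u$. This is a local property. It persists at larger radii, by passing to ancestors of $C$. For nonempty $X$, it holds at $r=\operatorname{diam}V$.

Let $e(u,X)$ be the least radius at which $u$ sees $X$. Then $d(u,X)\le(1+\delta)e(u,X)$. Conversely, for $r\in\mathcal R$,
$$x\in X,\quad d(u,x)\le r,\quad\{u,x\}\text{ not cut at level }j(r)\quad\Longrightarrow\quad e(u,X)\le r.\tag{A.4}$$

Let $z_i$ be a nearest point of $Z$ to agent $i$, and put $s_i=d(i,z_i)$. Call $i$ *moved* if $B(i,2s_i/\delta)$ is cut at level $j(s_i)$. With $\beta=(1+\delta)(1+3\delta)$, define
$$\hat d_i(X)=\begin{cases}s_i+e(z_i,X)&\text{if }i\text{ is moved},\\ e(i,X)&\text{otherwise},\end{cases}\qquad\widehat F(X)=\sum_iw_i\phi_i\big(\hat d_i(X)/\beta\big).$$
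We have $d(i,X)\le(1+\delta)\hat d_i(X)$ and $(1+\delta)\beta\le1+\varepsilon$. Thus $F_{1+\varepsilon}\le\widehat F$.

Each summand of $\widehat F$ is a function of one value $e(u,X)$. Expand it into its successive increments along $\mathcal R$. Each increment is multiplied by the indicator that $u$ does not see $X$ at a particular radius. Hence $\widehat F$ is a sum of polynomially many local functions.

**The comparison set.** Write $o(u)=d(u,X^*)$. Call $z\in Z$ *exposed* if the ball $B_z=B(z,3o(z)/\delta^2)$ is cut at level $j(\delta o(z))$. Let $X^+$ consist of $X^*$ and all exposed points.

For $j=j(\delta o(z))$, we have $\operatorname{diam}B_z\le6\delta^{-4}\Delta_{j+1}\le\delta^{-5}\Delta_{j+1}$. So $z$ is exposed with probability at most $\eta$, which gives the bound on $\mathbb E|X^+\setminus X^*|$.

We claim that for every outcome of the hierarchy,
$$\hat d_i(X^+)\le(1+3\delta)\max\{o(i),s_i\}.\tag{A.5}$$
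Write $z=z_i$ and $s=s_i$, and let $x$ be a nearest point of $X^*$ to $i$.

If $z$ is exposed, then $\hat d_i(X^+)\le s$. For a moved agent this follows from $e(z,X^+)=0$, and otherwise it follows from (A.4).

Suppose $z$ is not exposed. Then (A.4) gives $e(z,X^+)\le o(z)$.

- Let $i$ be moved. If $\delta o(z)\le s\le o(z)/\delta$, then $B(i,2s/\delta)\subseteq B_z$ would not be cut at level $j(s)$, a contradiction. If $o(z)<\delta s$, then $s+o(z)\le(1+\delta)s$. If $s<\delta o(z)$, then $o(i)\ge(1-\delta)o(z)$, so $s+o(z)\le(1+3\delta)o(i)$.
- Let $i$ not be moved. If $o(i)\le2s/\delta$, then (A.4) applies to $\{i,x\}$ at radius $\max\{o(i),s\}$. Otherwise $s<o(i)/2$, so $o(i)/2\le o(z)\le2o(i)$. Then $\{i,x\}\subseteq B_z$ and $j(o(i))\ge j(\delta o(z))$, so (A.4) applies at radius $o(i)$.

This proves (A.5). It follows that $\phi_i(\hat d_i(X^+)/\beta)\le\phi_i(o(i))+\phi_i(s_i/(1+\delta))$.

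By Lemma 3.2, with probability at least $1-2\eta$ the agent is not moved and $\{i,x\}$ is not cut at level $j(o(i))$. In that event $\hat d_i(X^+)\le o(i)$, and the second term is unnecessary. The expected positive excess over $\mathrm{OPT}$ is therefore at most $2\eta F_{1+\delta}(Z)\le4\eta\,\mathrm{OPT}$. □

## B PROOF OF HARDNESS ON THE LINE

We reduce from Monotone 3-SAT, in which each clause has three distinct variables and is entirely positive or entirely negative. This problem is NP-complete (Darmann et al., 2018). Notation in this appendix is independent of Section 3.

### B.1 The construction

Number the variables $1,\dots,\nu$ and the clauses $1,\dots,g$. Index the literals of each clause by $t\in\{-1,0,1\}$. Put
$$c_j=4\nu(j+4gj^2),\qquad H=2c_g,\qquad L=100H,$$
and let $0<\sigma\le1/100$. For an occurrence of variable $u$ in a positive clause $j$, define the *special indices*
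$$a(j,u)=c_j/2+u,\qquad b(j,u)=3c_j/2-u.$$
They are integers strictly between 0 and $H$, and each of the two maps is injective. Moreover,
$$a(j,u)+b(j',u')=2c_i\quad\Longleftrightarrow\quad u=u'\text{ and }j=j'=i.\tag{B.1}$$
To see this, reduce the equation modulo $2\nu$ to obtain $u=u'$. What remains is
$$(j+3j'-4i)+4g(j^2+3j'^2-4i^2)=0.$$
The first bracket has absolute value below $4g$, so both brackets vanish. Strict convexity of the square gives $j=j'=i$.

The instance consists of *sites*, each lying within $3\sigma$ of its own integer. Unless stated otherwise, a site has one agent and one candidate at the same point. Sites are grouped into *regions*, and region $s$ lies within $0.07L$ of $sL$.

**Region 0** has a site at each integer in $[-2H,2H]$, with an agent of weight 1. For each variable $u$, the *variable site* $2u$ has two candidates, at $2u\pm\sigma$, instead of one. Selecting $2u+\sigma$ means that $u$ is true.

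The *positive side* has the following regions.

- **Region 4** has sites $4L+a$ for $a=0,\dots,H$. The site of a special index $a(j,u)$, with literal index $t$, is shifted by $t\sigma/2$. The sites with index at least $a$ have total weight $5H+\frac32-\frac{3a}2-\frac14\mathbf 1[a\text{ is not special}]$.
- **Region 12** has sites $12L+b$ for $b=0,\dots,H$. The site of a special index $b(j,u)$ is shifted by $3t\sigma/2$. The sites with index at most $b$ have total weight $5H+\frac32+\frac b2-\frac14\mathbf 1[b\text{ is not special}]$.
- **Region 8** has a *clause site* at $8L+c_j$ for each positive clause $j$. It has candidates at offsets $-\sigma,0,\sigma$ and three agents of weight $2/3$ at offsets $-3\sigma,0,3\sigma$.
- **Regions 7 and 9** each have $6H$ sites at consecutive integers. **Region 17** has $5H+1$ such sites. All their agents have weight $1/2$.

The cumulative formulas define positive weights, and each of regions 4 and 12 has total weight at most $6H$. The *negative side* is built in the same way from the negative clauses, with $-u$ in place of $u$, and is then reflected about 0.

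Call a set *regular* if it contains two candidates of each clause site and one of every other site. Let $k$ be its size. On a side with $g'$ clauses, both the total weight and the number of regular centers equal $19H+3+2g'$. They also agree in region 0. Hence $q=1$.

A regular selection defines a truth assignment. In each clause site, the offset $t\sigma$ of the unselected candidate *names* literal $t$.

### B.2 Checking every group

**Lemma B.1.** *A regular selection satisfies mPJR+ if and only if every named literal is true.*

*Proof.* Fix an unselected candidate $c$, which lies in a variable or clause site, and a group $S$ with $w(S)\ge1$. It suffices to consider $r=\max_{i\in S}d(i,c)$. All radius-$r$ balls about members of $S$ contain $c$, so $S$ reaches the interval $[\min S-r,\max S+r]$. It witnesses a violation exactly when $w(S)$ exceeds the number of reached centers by at least 1.

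Call $(c,S)$ *critical* if, on one side, $c$ is in region 8, and $S$ lies in regions 4 through 12 and meets both 4 and 12.

*Noncritical pairs.* Suppose first that $S$ lies in the site of $c$. In a variable site, it reaches both candidates. In a clause site, it has at least two agents and reaches all three candidates. Neither case gives a violation.

Otherwise $r\ge1-6\sigma$, so $S$ reaches all centers of every site that it meets. Outside regions 4 and 12, each site has at least as many centers as weight. We show that on each side, the reached centers cover the weight of $S$ on that side. This is immediate if $S$ avoids regions 4 and 12 there. The same holds in region 0.

Suppose $S$ meets exactly one of regions 4 and 12 on a side. Its weight in that region is at most $6H$. Since $r>3.8L$, it reaches all of region 7 or all of region 9. If $S$ meets neither of these two regions, those $6H$ centers suffice. If it meets one, it reaches both. Their $12H$ centers then cover their own weight $6H$ and the additional weight.

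Suppose $S$ meets both regions 4 and 12 on a side. As the pair is not critical, $r>7L$. Then $S$ reaches the whole side, which has as many centers as weight.

*Critical pairs.* Consider the positive side, with $g'$ clauses, and let $c$ belong to clause $i$. Let the extreme members of $S$ have indices $a$ and $b$. We may include all agents between them, since this changes neither $r$ nor the reached interval. If $\xi\in\{0,1,2\}$ of the two indices are not special, then
$$w(S)=16H+3+2g'+\frac{b-3a}2-\frac\xi4.$$

The right end of the reached interval lies between regions 12 and 17. Its left end is within $3\sigma$ of the integer
$$\lambda=a-\max\{c_i-a,\ b-c_i\}=\frac{3a-b}2-\frac{|a+b-2c_i|}2\in[-2H,2H].$$
Let $\chi=1$ if the center of site $\lambda$ is not reached, and $\chi=0$ otherwise. The group reaches $2H+1-\lambda-\chi$ centers in region 0 and $14H+2+2g'$ others. Therefore
$$w(S)-X(A_r(S))=\chi-\frac\xi4-\frac{|a+b-2c_i|}2.$$

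A violation occurs exactly when $\chi=1$, both indices are special, and $a+b=2c_i$. By (B.1), the last two conditions say that $a$ and $b$ belong to the same literal of clause $i$. Let this literal have variable $u$ and index $t$, and let $c$ have offset $t'\sigma$. The midpoint of $S$ is then $8L+c_i+t\sigma$, and the left end of its reached interval is exactly
$$2u-|t-t'|\sigma.$$
Thus $\chi=1$ precisely when $t=t'$ and the selected candidate is $2u-\sigma$. This says that the named literal is false. The negative side is symmetric. □

### B.3 Proof of Theorem 4.1

If the formula is satisfiable, Lemma B.1 gives an mPJR+ selection that serves every agent within $4\sigma$.

Conversely, every mPJR+ selection has at least two centers in each clause site. Otherwise its three agents and an unselected candidate there give a violation. If every site contains a center, the selection is therefore regular, and the formula is satisfiable. So for an unsatisfiable formula, every mPJR+ selection leaves some agent at distance at least $1/2$.

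All weights are multiples of $1/12$. Replace an agent of weight $w$ by $12w$ colocated unit agents, so that $n=12k$ is polynomially bounded. This preserves mPJR+, since adding colocated copies to a group changes neither its radius nor its reach. Take $\sigma=2^{-n^2}$ and scale by $2/\sigma$. The coordinates become integers of polynomial length, and the gap exceeds $2^n$ for all three objectives.

For replacements, add $\nu+2g$ dummy candidates beyond $1000L$. Let $X^0$ consist of these and the candidates of all single-candidate sites, so that $|X^0|=k$. An unselected dummy cannot witness a violation of a regular selection, because at the corresponding radius every group reaches all its centers. Thus $\nu+2g$ replacements suffice for a satisfiable formula.

Every mPJR+ selection needs a center in each variable site, whose agent has weight 1, and two in each clause site. With at most $\nu+2g$ replacements, it has exactly these numbers, so it defines an assignment and named literals. If a named literal were false, the critical group of Lemma B.1 would still give a violation, since it reaches no dummy. Hence the formula is satisfiable. □

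## C PROOF OF THEOREM 5.1

Both constructions have quota 1 and half-integral weights. Replacing weight $w$ by $2w$ colocated agents gives unit-weight instances.

### C.1 Parts (a) and (c)

Take a simple graph with edge set $E$ and a target cover size $\tau$. Create a candidate for each vertex. For each edge $e$, create three points $e,e',e''$, each holding a candidate, with agents of weights $2,\frac12,\frac12$. Add a *remote* point with a candidate and an agent of weight $\tau+1$. Set $k=3|E|+\tau+1$.

We use a metric in which $e$ is at distance 1 from its endpoints and at distance 2 from $e'$ and $e''$. All other distances are at least 2. The remote point is equidistant from the other points, at a distance exceeding their diameter.

Given a vertex cover of size $\tau$, select it together with all agent locations. The cost is zero. To check mPJR+, consider an unselected vertex $c$ and a group within distance $r$ of it.

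- A group containing the remote agent reaches every center.
- For other groups with $r\ge2$, an agent at $e$ reaches $e,e',e''$, and the agents at $e'$ and $e''$ reach their own centers. These centers cover the weight of the group.
- If $r<2$, the group consists of edges at $c$. Each reaches its own center and its other endpoint. All these centers are selected and distinct.

Conversely, a set of cost zero contains all $3|E|+1$ agent locations. If it contains neither endpoint of $e$, then the agent at $e$ violates both $\gamma$-mPJR and $\gamma$-mPJR+ with $r=1$ and $\ell=2$. Its remaining centers must therefore form a vertex cover.

For (c), let the unspecified distances between nonremote points equal 2, and use cubic graphs. When $\tau$ is the minimum cover size, $|E|\le3\tau$ and $k\le11\tau$. By trying every $\tau$, the supposed algorithm would approximate vertex cover within $1+11\varepsilon_0$. For small $\varepsilon_0$, this is NP-hard on cubic graphs (Alimonti & Kann, 2000).

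For (a), start with a cubic graph and map vertex $u$ to $\pi(u)=(u,u)\in\mathbb Z^2$. Route each edge $uv$ along the grid from $(u,u)$ through $(v,u)$ to $(v,v)$. Subdivide it with two new vertices for each grid point of the route, both mapped to that point. Each double subdivision increases the minimum cover size by exactly one, so vertex cover remains NP-hard.

Apply the construction to the subdivided graph, and map $e,e',e''$ to the image of one endpoint of $e$. Incident vertex–edge pairs have distance 1. Other pairs of distinct nonremote points have distance $\max\{2,\|\pi(p)-\pi(p')\|_1\}$. Every distance is at least 1 and at least the grid distance, which gives the triangle inequality.

Each grid point lies on at most six routes, so it has boundedly many preimages. Distances exceed grid distances by at most 2. The doubling dimension is therefore bounded by an absolute constant, also after the remote point is added. □

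### C.2 Part (b)

We use gap three-dimensional matching (Petrank, 1994). Given triples in $E_1\times E_2\times E_3$ with $|E_s|=g$, it is NP-hard, for some constant $\varepsilon_1>0$, to distinguish a perfect matching from the case where all matchings have size at most $(1-\varepsilon_1)g$. We may assume that every element occurs in a triple. Create six clusters.

- For $s=1,2$, cluster $N_s$ has a point for each element of $E_s$, with weight 1, and a *hub* of weight $g+1$. Each point holds a candidate.
- For $s=1,2$, cluster $M_s$ has $g$ candidates and no agents.
- The *choice cluster* has a site for each element of $E_3$. It contains an agent of weight $1/2$ and one candidate for each triple containing that element.
- The last cluster has $3g$ points, each with a candidate and an agent of weight $1/2$.

Regard each agent location outside the choice cluster as a site too. The number of sites and the total weight both equal $k=6g+2$.

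Place each cluster on its own line segment of length $1/2$. Distinct sites are at distance at least $\zeta=1/(20g)$, and each choice site has diameter at most $\sigma=2^{-n^2}\zeta$. Let $\sigma'$ be the smallest positive distance within any cluster. Points of $N_s$ are at distance 1 from points of $M_s$, and each triple is at distance 1 from its elements in $N_1$ and $N_2$. All other distances between clusters equal $1+\sigma'$. The choice of $\sigma'$ ensures the triangle inequality. As a union of six line metrics, the space has bounded doubling dimension.

Given a perfect matching, select its triples and the candidates of all other sites. Every agent is served within $\sigma$. To check mPJR+, take an unselected candidate $c$, a group $S$ of weight at least 1, and $r=\max_{i\in S}d(i,c)$.

- If $r>1$, all centers are reached.
- If $r\le1$ and $c\in M_s$, then $r=1$ and $S\subseteq N_s$. The group reaches the $g+1$ centers of $N_s$ and a distinct matched triple for each element that it contains.
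- If $r\le1$ and $c$ is a triple, then $S$ contains no hub and has a member outside the site of $c$. Thus $r\ge\zeta$, and each member reaches the center of its own site.

In each case the group reaches at least $w(S)$ centers. The optimum under either condition is therefore at most the cost of this selection.

On such an instance, the supposed algorithm returns a set that satisfies mPJR, has at most $(1+\varepsilon_0)k$ centers, and serves every agent at distance less than $\zeta$. Every site then has a center. Designate one in each, leaving at most $\varepsilon_0k$ undesignated centers.

Let $U_s\subseteq E_s$ be the elements missed by the designated triples. Together with the hub, they form a group of weight $g+1+|U_s|$ with $2g+1$ common candidates at radius 1. This group reaches only the $g+1$ centers of $N_s$ and undesignated centers. Hence $|U_s|\le\varepsilon_0k$.

Deleting at most $|U_1|+|U_2|$ designated triples removes all repeated elements. This leaves a matching of size at least $g-2\varepsilon_0k\ge(1-16\varepsilon_0)g$. For $\varepsilon_0<\varepsilon_1/16$, the algorithm would distinguish the two cases. □
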